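\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=9in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem*{known}{Theorem A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\EQ}{\mathbf{e}_q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\big\langle #1\big\rangle_x}

\title[Sharp rates from refraction to reflection]{Sharp Rates of Convergence from Refraction to Reflection Strategies for L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A L\'evy process is pushed upward so as to minimize a convex running cost plus a proportional controlling cost. We study the loss caused by bounding the rate of control by $\delta$. For spectrally negative processes with an exponential moment, Hern\'andez-Hern\'andez, P\'erez and Yamazaki showed that the loss vanishes as $\delta\uparrow\infty$. We prove that, in their setting, it is asymptotic to $C/\delta$ with an explicit $C>0$ as soon as the process has jumps. For an arbitrary L\'evy process, under a coercivity condition and a moment condition matching the growth of the cost, we identify the first-order term and prove a dichotomy: the loss is either at least of order $\delta^{-1}$ or at most of order $\delta^{-2}$. Every power $\delta^{-r}$ with $r\in(0,1]\cup[2,\infty)$ occurs for the quadratic cost. The missing exponents $r\in(1,2)$ all occur once convexity is weakened to unimodality.

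\medskip
\noindent\textbf{Key words:} stochastic control; refracted L\'evy processes; singular control; rates of convergence; Wiener--Hopf factorization
\end{abstract}

\maketitle

\section{Introduction}

We study the cost of a speed limit in the control of a L\'evy process $Y$. The controller pushes the process upward, and pays a convex running cost $h$ together with a price for each unit of control. Without further constraints, it is optimal to \emph{reflect} the process at a barrier $b$. If the rate of control may not exceed $\delta$, the optimal cost from the initial state $x$ rises by an amount $D_\delta(x)$, which we call the \emph{loss}. Our aim is to find the order of the loss as $\delta\uparrow\infty$, and in particular to bound it from below.

The optimal strategies in the two problems have been studied in detail. The optimality of reflection was proved by Yamazaki \cite{Y} for spectrally negative processes and by Noba and Yamazaki \cite{NY} for general L\'evy processes with an exponential moment. Mordecki, Muler and Oli\'u \cite{MMO} allow state-dependent controlling costs. Under a bound on the rate, Hern\'andez-Hern\'andez, P\'erez and Yamazaki \cite{HPY} showed in the spectrally negative case that the optimally controlled process is a \emph{refracted L\'evy process} in the sense of Kyprianou and Loeffen \cite{KL}. Noba, P\'erez and Yamazaki \cite{NPY} extended this to two-sided jumps, under assumptions of well-posedness and smoothness.

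Less is known about the distance between the two problems. In \cite[Theorem 5.1 and Proposition 5.1]{HPY} it is shown that $D_\delta\to0$ and that the optimal refraction level tends to $b$, but no rate is given. Lipschitz approximations of singular controls are a classical tool (see \cite{MT,LZ}), and related limits appear in dividend problems \cite{GS,APWY}. Analytically, the bound on the rate is a penalization of a gradient constraint. Upper error bounds are available for related penalty schemes, for example in \cite{RZ} for impulse control of diffusions. We know of no earlier lower bound or exact rate for the L\'evy model.

In this paper we show that, to first order, the loss comes only from the \emph{jumps} of the optimal reflection strategy $L^*$. Let $Y$ be any L\'evy process, and suppose that the coercivity and moment conditions of Assumption \ref{ass} hold. Theorem \ref{thm_main} gives
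\begin{equation}\label{intro_limit}
\lim_{\delta\uparrow\infty}\delta D_\delta(x)=\E_x\Big[\sum_{t\ge0}e^{-qt}\int_0^{\Delta L^*_t}g(b-u)\,\diff u\Big]\in[0,\infty],
\end{equation}
where $q$ is the discount rate and $g$ is an explicit convex function. For $h(y)=y^2$ and $x=b$, the limit is $(3q)^{-1}\int_{(-\infty,0)}|z|^3\nu(\diff z)$, where $\nu$ is the L\'evy measure. When the limit is infinite, the same theorem gives an asymptotic equivalent of the loss. When it is zero, Theorem \ref{thm_gap} shows that $D_\delta(x)=O(\delta^{-2})$. Thus no order strictly between $\delta^{-1}$ and $\delta^{-2}$ is possible. If the optimal barrier is unique, the limit is zero exactly when $x\ge b$ and $Y$ has no negative jumps.

The proof has three steps.
\begin{enumerate}
\item We invert a Wiener--Hopf factor to write the excess cost of any strategy with bounded rate as a sum of two nonnegative terms. One of them is a running cost $g$ paid below the barrier, and we show that $g$ is convex.
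\item We apply It\^o's formula to the cost of returning to the barrier at full speed. This gives a lower bound for every strategy, with equality for refraction at $b$.
\item The convexity of $g$ yields a modulus of continuity that is uniform in $\delta$. With it we replace the controlled process by the reflected one in this bound.
\end{enumerate}
The first step borrows the use of Wiener--Hopf factors and potentials from optimal stopping \cite{BL,MS}. It recovers in passing the optimality of reflection, for which the credit belongs to \cite{NY}. The second step is a corrector argument in the spirit of \cite{E}. None of the steps requires us to solve the problem with bounded rate.

For spectrally one-sided processes with an exponential moment, the solution in \cite{HPY} lets us say more. In the spectrally negative case, we find the first-order behavior of the optimal refraction level when $h$ is differentiable at $b$. In the spectrally positive case with unbounded variation, we obtain an exact formula for the loss above the refraction level. Examples then show that every power rate allowed by the dichotomy occurs, that the convergence can be arbitrarily slow for heavy-tailed jumps, and that the dichotomy fails for unimodal costs.

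Section \ref{sec_model} sets up the problem, and Section \ref{sec_strategies} carries out the first step. The main theorems are proved in Section \ref{sec_rate}. Section \ref{sec_onesided} treats spectrally one-sided processes, and Section \ref{sec_examples} contains the examples. Two routine proofs are given in the appendices.

\section{Mathematical Model}\label{sec_model}

Let $Y=\{Y_t;t\ge0\}$ be a real-valued L\'evy process with Gaussian coefficient $\sigma\ge0$, L\'evy measure $\nu$ and generator
\[
\Gamma w(y):=\gamma w'(y)+\frac{\sigma^2}2w''(y)+\int_\R\big[w(y+z)-w(y)-zw'(y)\one_{\{|z|<1\}}\big]\nu(\diff z).
\]
Compound Poisson processes and monotone paths are allowed. Under $\p_x$ the process starts at $x$, and $\p:=\p_0$. We use the usual augmentation of the filtration of $Y$.

Fix $q>0$, $\beta\in\R$ and $h:\R\to\R$. Let $\Pi_\infty$ be the set of adapted, nondecreasing, right-continuous processes $L$ with $L_{0-}=0$ and $\E_x[\int_{[0,\infty)}e^{-qt}\diff L_t]<\infty$. For $0<\delta<\infty$, let $\Pi_\delta$ consist of those of the form $L_t=\int_0^t\ell_s\diff s$, with $\ell$ progressively measurable and $[0,\delta]$-valued. The controlled process is $U^L:=Y+L$. The value functions and the loss are
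\[
v(x;\delta):=\inf_{L\in\Pi_\delta}\E_x\Big[\int_{[0,\infty)}e^{-qt}\big(h(U^L_t)\diff t+\beta\,\diff L_t\big)\Big],\qquad D_\delta(x):=v(x;\delta)-v(x;\infty).
\]
This is the formulation of \cite[Section 5]{HPY}. Unless stated otherwise, $\delta$ is finite. The following is assumed everywhere except in Section \ref{sec_unimodal}.

\begin{assump}\label{ass}
\begin{enumerate}
\item The function $h$ is convex, and $f(y):=h(y)+\beta qy$ tends to $\infty$ as $|y|\to\infty$.
\item For some $p\ge1$, we have $\E|Y_1|^p<\infty$ and $h(y)=O(|y|^p)$ as $|y|\to\infty$.
\end{enumerate}
\end{assump}

Both conditions hold under the hypotheses of \cite[Section 5]{HPY}, and under those of \cite{NY}.

The letter $k$ denotes finite positive constants that depend neither on $\delta$ nor on the strategy. We write $A_\delta\asymp B_\delta$ if $A_\delta/B_\delta$ is bounded away from $0$ and $\infty$ for large $\delta$, and $A_\delta\sim B_\delta$ if the ratio tends to $1$. Primes denote right derivatives, and $y^\pm:=(\pm y)\vee0$. For a process $Z$, we abbreviate
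\[
\av{Z}:=\E_x\Big[\int_0^\infty e^{-qt}Z_t\,\diff t\Big].
\]
For processes, ``a.e.''\ and ``in measure'' refer to the finite measure $e^{-qt}\diff t\otimes\p_x$. By \cite[Theorems 25.3 and 25.18]{S} and Minkowski's inequality,
\begin{equation}\label{moments}
\int_{\{|z|\ge1\}}|z|^p\nu(\diff z)<\infty\quad\text{and}\quad\E\Big[\sup_{s\le t}|Y_s|^p\Big]\le k(1+t^p),\quad t\ge0.
\end{equation}

We have $\int_{[0,\infty)}e^{-qt}\diff L_t=q\int_0^\infty e^{-qt}(U^L_t-Y_t)\diff t$. Hence the expected cost of $L$ is $J_L(x)-\beta q\av{Y}$, where
\[
J_L(x):=\av{f(U^L)}.
\]
It follows that $D_\delta(x)=\inf_{\Pi_\delta}J_L(x)-\inf_{\Pi_\infty}J_L(x)$, and we work with $J_L$ from now on. After adding a constant to $h$, we may assume $f\ge0$.

Let $\mathcal G$ be the class of $w\in C^1(\R)$ such that $w'$ is locally absolutely continuous with a right-continuous density $w''$, and $(|w|+|w'|+|w''|)(y)/(1+|y|^p)$ is bounded. The next lemma is proved in Appendix \ref{app_dynkin}.

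\begin{lemma}\label{lem_dynkin}
For $w\in\mathcal G$, $L\in\Pi_\delta$ and $x\in\R$, we have $w(x)=\av{(q-\Gamma)w(U^L)-\ell\,w'(U^L)}$.
\end{lemma}

\section{Reflection and Refraction Strategies}\label{sec_strategies}

\subsection{The reflection strategy}
Let $\EQ$ be an independent exponential time with parameter $q$. Let $S$ and $I$ be independent random variables with the $\p$-laws of $\sup_{t\le\EQ}Y_t$ and $-\inf_{t\le\EQ}Y_t$. Both have finite $p$-th moments. By right-continuity of the paths, both charge every neighborhood of $0$.

We use two parts of the Wiener--Hopf factorization; see \cite[Chapter 6]{K} and \cite[Section 45]{S}. First, under $\p$ the pair $(Y_{\EQ}-\inf_{t\le\EQ}Y_t,\,-\inf_{t\le\EQ}Y_t)$ has the law of $(S,I)$. Second,
\begin{equation}\label{kappa}
\kappa(\theta):=\frac1{\E[e^{-\theta S}]}=1+d\theta+\int_{(0,\infty)}(1-e^{-\theta s})\Lambda(\diff s),\qquad\operatorname{Re}\theta\ge0,
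\end{equation}
for some $d\ge0$ and some measure $\Lambda$ with $\int(1\wedge s)\Lambda(\diff s)<\infty$. (For a compound Poisson process, \eqref{kappa} holds because $S$ is a geometric sum of ladder heights.)

The function
\[
H(y):=\E[f(y+S)],\qquad y\in\R,
\]
is convex and tends to $\infty$ as $|y|\to\infty$. Let $[a,b]$ be its set of minimizers. We have $a=b$ if $h$ is strictly convex, and also in the cases of Section \ref{sec_onesided}. Put
\begin{equation}\label{def_K}
K(y):=H(y\wedge a)-H(a),\qquad\text{so that}\qquad H(y\vee b)=H(y)-K(y).
\end{equation}

The \emph{reflection strategy} is $L^*_t:=\sup_{s\le t}(b-Y_s)^+$, and we write $U^*:=Y+L^*$. By the factorization,
\begin{equation}\label{law_U}
U^*_{\EQ}\text{ has under $\p_x$ the law of }S+\big((x-I)\vee b\big).
\end{equation}
Therefore
\begin{equation}\label{def_V}
V(x):=J_{L^*}(x)=q^{-1}\E\big[H\big((x-I)\vee b\big)\big].
\end{equation}
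The function $V$ is convex and constant on $(-\infty,b]$. Moreover, $V(x)>V(b)$ for $x>b$, since $\p\{I<x-b\}>0$. Its left derivative thus satisfies
\begin{equation}\label{V_slope}
V'_-=0\ \text{ on }(-\infty,b],\qquad V'_->0\ \text{ on }(b,\infty).
\end{equation}

\subsection{The excess cost of a strategy}
Let $m(y):=(1+y^-)^{p-1}$. This function is nonincreasing, and $m(y-r)\le(1+r)^{p-1}m(y)$ for $r\ge0$. If $w\ge0$ is convex and nonincreasing, then $|w'(y)|\le w(y-r)/r$ for $r>0$. Taking $r=1+y^-$, we see that for such $w$
\begin{equation}\label{growth}
w(y)\le k(1+y^-)^p\ \text{ for all }y\quad\Longrightarrow\quad|w'|\le km.
\end{equation}
In particular, $|K'|\le km$. With $d$ and $\Lambda$ as in \eqref{kappa}, define
\begin{equation}\label{def_g}
g(y):=K(y)-dK'(y)+\int_{(0,\infty)}\big(K(y)-K(y+s)\big)\Lambda(\diff s),\qquad y\in\R.
\end{equation}

\begin{lemma}\label{lem_g}
The function $g$ is convex and nonincreasing. It is strictly positive on $(-\infty,a)$ and zero on $[a,\infty)$, and it satisfies $g(y)\le k(1+y^-)^p$ and $|g'|\le km$. Moreover,
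\begin{equation}\label{g_identities}
\E[g(y+S)]=K(y)\quad\text{and}\quad V(x)=\av{(f-g)(Y)},\qquad x,y\in\R.
\end{equation}
\end{lemma}

\begin{proof}
(i) The three terms in \eqref{def_g} are nonnegative and vanish on $[a,\infty)$, and $K>0$ on $(-\infty,a)$. The integrand is at most $K(y)\wedge(s|K'(y)|)$. This gives the bound on $g$ and, by dominated convergence, the continuity of the integral.

If $d>0$, then $|\kappa(iu)|/|u|\to d$ as $|u|\to\infty$. The characteristic function of $S$ is then square integrable, so $S$ has a density. In that case $H\in C^1(\R)$ and $H'(a)=0$, whence $K'$ is continuous. Thus $g$ is continuous in all cases.

(ii) We have $K(y)=\int(c-y)^+K''(\diff c)$ and $-K'(y)=\int\one_{\{c>y\}}K''(\diff c)$. By Tonelli's theorem, $g(y)=\int j(c-y)K''(\diff c)$, where
\[
j(u):=\one_{\{u>0\}}\Big(u+d+\int_{(0,\infty)}(u\wedge s)\Lambda(\diff s)\Big).
\]
The Laplace transform of $j$ is $\kappa(\theta)/\theta^2$. The function $u\mapsto\E[j(u-S)]$ is left-continuous, vanishes for $u\le0$, and has Laplace transform $\theta^{-2}$. It therefore equals $u^+$. Integrating against $K''$ gives the first identity in \eqref{g_identities}. Since $Y_{\EQ}$ has the law of $x+S-I$ under $\p_x$, we get
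\[
q\av{(f-g)(Y)}=\E[(H-K)(x-I)],
\]
which is $qV(x)$ by \eqref{def_K} and \eqref{def_V}.

(iii) By the second identity and the Markov property,
\[
e^{-qt}\E[V(y+Y_t)]-V(y)=\E\Big[\int_0^te^{-qs}(g-f)(y+Y_s)\diff s\Big].
\]
Divide by $t$ and use \eqref{moments} and the continuity of $g-f$. For $y\le b$, where $V(y)=V(b)$, we obtain
\[
g(y)=f(y)+\lim_{t\downarrow0}\frac{e^{-qt}\E[V(y+Y_t)]-V(b)}t.
\]
Each quotient is convex in $y$, so $g$ is convex on $(-\infty,b]$. As $g\ge0$ and $g=0$ on $[a,\infty)$, it is convex and nonincreasing on $\R$. The bound on $g'$ follows from \eqref{growth}.
\end{proof}

\begin{proposition}\label{prop_excess}
For $L\in\Pi_\delta$ and $x\in\R$,
\begin{equation}\label{excess}
J_L(x)-V(x)=\av{g(U^L)+\ell\,V'_-(U^L)}.
\end{equation}
Moreover, $V(x)=\inf_{\Pi_\infty}J_L(x)$, and hence $D_\delta(x)=\inf_{\Pi_\delta}J_L(x)-V(x)$.
\end{proposition}

\begin{proof}
Let $\chi$ be a smooth probability density supported in $(0,1)$, and write $w_\varepsilon(y):=\int w(y-\varepsilon r)\chi(r)\diff r$. The function $V_\varepsilon$ is smooth and belongs to $\mathcal G$, and $V_\varepsilon(x)=\av{(f-g)_\varepsilon(Y)}$ by \eqref{g_identities}. The derivative of $e^{-qt}\E[V_\varepsilon(y+Y_t)]$ at $t=0$ equals $(\Gamma-q)V_\varepsilon(y)$ by It\^o's formula, and equals $-(f-g)_\varepsilon(y)$ by the Markov property. Lemma \ref{lem_dynkin} now gives
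\[
V_\varepsilon(x)=\av{(f-g)_\varepsilon(U^L)-\ell\,V_\varepsilon'(U^L)}.
\]
As $\varepsilon\downarrow0$, we have $V'_\varepsilon\to V'_-$ pointwise, and \eqref{excess} follows by dominated convergence.

Next let $L\in\Pi_\infty$ with $J_L(x)<\infty$. The strategies $L^n_t:=n\int_{(t-1/n)^+}^t(L_s\wedge n)\diff s$ belong to $\Pi_{n^2}$, satisfy $0\le L^n\le L$, and converge to $L$ a.e. Since $f(Y+L^n)\le f(Y)\vee f(Y+L)$, we have $J_{L^n}(x)\to J_L(x)$. By \eqref{excess}, $J_L(x)\ge V(x)$. Finally, $L^*\in\Pi_\infty$ by \eqref{moments}.
\end{proof}

\subsection{Refraction at the reflection barrier}
For $L\in\Pi_\delta$ and $\varepsilon\ge0$, we have the pathwise bound
\begin{equation}\label{overshoot}
(L_t-L^*_t-\varepsilon)^+\le\int_0^t\ell_s\one_{\{U^L_s>b+\varepsilon\}}\diff s,\qquad t\ge0.
\end{equation}
Indeed, suppose that the left side is positive, and let $t_0<t$ be the last time at which $L$ takes the value $L^*_t+\varepsilon$. For $s\in(t_0,t]$, we have $U^L_s>Y_s+L^*_s+\varepsilon\ge b+\varepsilon$. So the right side is at least $L_t-L_{t_0}$.

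Our upper bounds use the following \emph{refraction strategy at $b$}, which is constructed in Appendix \ref{app_refraction}. Its rate at the level $b$ itself is left unspecified.

\begin{lemma}\label{lem_refraction}
There are strategies $L^\delta\in\Pi_\delta$, with controlled processes $U^\delta:=Y+L^\delta$, whose rates equal $\delta$ a.e.\ on $\{U^\delta<b\}$ and $0$ a.e.\ on $\{U^\delta>b\}$. They satisfy $L^\delta\le L^*$, and $L^\delta\to L^*$ a.e.\ as $\delta\uparrow\infty$.
\end{lemma}

Since $f(U^\delta)\le f(Y)\vee f(U^*)$, the lemma implies that $J_{L^\delta}(x)\to V(x)$. In particular, $D_\delta(x)\to0$.

\section{Rate of Convergence}\label{sec_rate}

\subsection{The candidate first-order term}
For $\delta\in(0,\infty]$, with the convention $q/\infty=0$, define
\begin{align*}
G_\delta(y)&:=\int_0^\infty e^{-qu/\delta}g(y+u)\diff u,&&y\in\R,\\
N_\delta(y)&:=\int_{(-\infty,0)}G_\delta(y+z)\nu(\diff z),&&y\ge a,\\
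C_\delta(x)&:=G_\delta(x)+\av{N_\delta(U^*)},&&x\in\R.
\end{align*}
The quantity $G_\delta(y)/\delta$ is the discounted integral of $g$ along the path $t\mapsto y+\delta t$. By the compensation formula,
\[
C_\delta(x)=\E_x\Big[\sum_{t\ge0}e^{-qt}G_\delta(b-\Delta L^*_t)\Big].
\]
So $C_\delta(x)/\delta$ is the cost of carrying out each jump of $L^*$ separately at speed $\delta$, and $C_\infty(x)$ is the right side of \eqref{intro_limit}. By \eqref{law_U} and \eqref{g_identities}, we also have
\begin{equation}\label{C_formula}
C_\delta(x)=G_\delta(x)+\frac1q\int_{(-\infty,0)}\int_0^\infty e^{-qu/\delta}\,\E\Big[K\big(((x-I)\vee b)+z+u\big)\Big]\diff u\,\nu(\diff z).
\end{equation}

Let $\delta<\infty$. The function $G_\delta$ is convex and nonincreasing, and it vanishes on $[a,\infty)$. It satisfies $0\le G_\delta\le\delta g/q$ and
\begin{equation}\label{G_ode}
G_\delta'=\frac q\delta G_\delta-g,\qquad0\le G_\delta''=\frac q\delta G_\delta'-g'\le|g'|\le km\one_{(-\infty,a)}.
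\end{equation}
Hence $G_\delta\in\mathcal G$. The nonincreasing function $N_\delta$ agrees with $\Gamma G_\delta$ on $[a,\infty)$. In particular, it is bounded, and $C_\delta(x)<\infty$.

\begin{lemma}\label{lem_corrector}
For $L\in\Pi_\delta$ and $x\in\R$,
\[
\delta\big(J_L(x)-V(x)\big)\ge G_\delta(x)+\av{\Gamma G_\delta(U^L)},
\]
with equality for $L=L^\delta$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem_dynkin} to $G_\delta$ and substitute $qG_\delta=\delta g+\delta G_\delta'$. Combined with \eqref{excess}, this gives
\[
\delta\big(J_L(x)-V(x)\big)=G_\delta(x)+\av{\Gamma G_\delta(U^L)+(\delta-\ell)|G_\delta'(U^L)|+\delta\ell\,V'_-(U^L)}.
\]
The last two terms are nonnegative. They vanish a.e.\ for $L^\delta$, because $G'_\delta=0$ on $[b,\infty)$ and $V'_-=0$ on $(-\infty,b]$.
\end{proof}

Put $B_\delta:=\Gamma G_\delta-\frac{\sigma^2}2G_\delta''$, so that $B_\delta=N_\delta$ on $[a,\infty)$. These functions may diverge as $\delta\uparrow\infty$, but their increments do not. To state this, let
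\[
\omega(\eta):=\eta+\int_{\{|z|<1\}}|z|\,(|z|\wedge\eta)\,\nu(\diff z),\qquad\eta\ge0.
\]
This function is concave and nondecreasing, with $\omega(0+)=0$ and $\omega(\eta)\le k+\eta$.

\begin{lemma}\label{lem_modulus}
For all $\delta>0$ and $y_1\le y_2$, we have $|B_\delta(y_2)-B_\delta(y_1)|\le k\,m(y_1)\,\omega(y_2-y_1)$.
\end{lemma}

\begin{proof}
Write $G=G_\delta$ and $\eta=y_2-y_1$. Then
\begin{align*}
B_\delta(y_2)-B_\delta(y_1)={}&\gamma\big(G'(y_2)-G'(y_1)\big)+\int_{\{|z|\ge1\}}\int_{y_1}^{y_2}\big[G'(y+z)-G'(y)\big]\diff y\,\nu(\diff z)\\
&+\int_{\{|z|<1\}}\int_0^z\big[G'(y_2+r)-G'(y_2)-G'(y_1+r)+G'(y_1)\big]\diff r\,\nu(\diff z).
\end{align*}
We use $0\le G''\le km$ in each term. The first is at most $km(y_1)\eta$ in absolute value. In the second, the bracket is bounded by $k|z|m(y_1-|z|)\le k|z|^pm(y_1)$, and \eqref{moments} applies. In the third, pairing the four terms in two ways shows that the bracket is bounded by $km(y_1)(|z|\wedge\eta)$.
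\end{proof}

\subsection{Matching upper and lower bounds}
We can now prove the first main result.

\begin{theorem}\label{thm_main}
Under Assumption \ref{ass}, for every $x\in\R$,
\begin{equation}\label{expansion}
D_\delta(x)=\frac{C_\delta(x)}\delta+o\Big(\frac1\delta\Big)\quad\text{as }\delta\uparrow\infty,
\end{equation}
and the same expansion holds for $J_{L^\delta}(x)-V(x)$. In particular, $\delta D_\delta(x)\to C_\infty(x)\in[0,\infty]$. The limit is finite if $\int_{(-\infty,-1)}|z|^{p+1}\nu(\diff z)<\infty$.
\end{theorem}

\begin{proof}
We shall use that $\av{m(Y)(1+L^*)}<\infty$, which follows from \eqref{moments}.

(i) \emph{Upper bound.} We have $Y\le U^\delta\le U^*$ and $B_\delta(U^*)=N_\delta(U^*)$. Lemmas \ref{lem_corrector} and \ref{lem_modulus}, together with \eqref{G_ode}, give
\[
\big|\delta\big(J_{L^\delta}(x)-V(x)\big)-C_\delta(x)\big|\le k\av{m(Y)\,\omega(L^*-L^\delta)}+k\sigma^2\av{m(Y)\one_{\{U^\delta<a\}}}.
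\]
The first term tends to $0$ by Lemma \ref{lem_refraction} and dominated convergence. If $\sigma>0$, then $S>0$ a.s., so $U^*>b$ a.e.\ by \eqref{law_U}. In that case $\one_{\{U^\delta<a\}}\to0$ a.e., and the second term tends to $0$ as well. This proves the expansion for $L^\delta$, and hence $\delta D_\delta(x)\le C_\delta(x)+o(1)$.

(ii) \emph{Lower bound.} For each $\delta$, choose $L\in\Pi_\delta$ with
\[
\epsilon_\delta:=J_L(x)-V(x)\le D_\delta(x)+\delta^{-2},
\]
and write $U=U^L$. Then $\epsilon_\delta\to0$. We first show that $U$ is close to the interval $[a,U^*]$.

By \eqref{excess}, $\av{g(U)}\le\epsilon_\delta$. Since $g\ge g(a-\varepsilon)>0$ on $(-\infty,a-\varepsilon]$ for each $\varepsilon>0$, we have $(a-U)^+\to0$ in measure. Also $(a-U)^+\le(a-Y)^+\le L^*$. Hence
\begin{equation}\label{below}
\av{m(Y)\,\omega\big((a-U)^+\big)}\to0.
\end{equation}
By \eqref{overshoot}, Fubini's theorem, \eqref{V_slope} and \eqref{excess}, for each $\varepsilon>0$,
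\[
\av{(U-U^*-\varepsilon)^+}\le\frac1q\av{\ell\,\one_{\{U>b+\varepsilon\}}}\le\frac{\epsilon_\delta}{qV'_-(b+\varepsilon)}\to0.
\]
Thus $\av{(U-U^*)^+}\to0$, and Jensen's inequality gives
\begin{equation}\label{above}
\av{\omega\big((U-U^*)^+\big)}\to0.
\end{equation}

Let $\widehat U:=(U\vee a)\wedge U^*$. Since $N_\delta$ is nonincreasing, $B_\delta(\widehat U)=N_\delta(\widehat U)\ge N_\delta(U^*)$. Using $G''_\delta\ge0$, and applying Lemma \ref{lem_modulus} to $U$ and $\widehat U$, we get
\[
\Gamma G_\delta(U)\ge B_\delta(U)\ge N_\delta(U^*)-k\,m(Y)\,\omega\big((a-U)^+\big)-k\,m(b)\,\omega\big((U-U^*)^+\big).
\]
Lemma \ref{lem_corrector}, \eqref{below} and \eqref{above} now yield $\delta\epsilon_\delta\ge C_\delta(x)-o(1)$. This proves \eqref{expansion}.

(iii) By monotone convergence, $C_\delta(x)\uparrow C_\infty(x)$. Lemma \ref{lem_g} gives $G_\infty(a+z)\le k(z^2+|z|^{p+1})$ for $z<0$. Since $C_\infty(x)\le G_\infty(x)+N_\infty(a)/q$, the last assertion follows.
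\end{proof}

When $C_\infty(x)>0$, the theorem gives $D_\delta(x)\sim C_\delta(x)/\delta$, whether or not $C_\infty(x)$ is finite. It also shows that refraction at the unchanged level $b$ then attains the smallest possible loss up to a factor $1+o(1)$.

\subsection{The dichotomy}
If the first-order term vanishes, the rate improves by at least a full power of $\delta$.

\begin{theorem}\label{thm_gap}
Suppose that Assumption \ref{ass} holds, and let $x\in\R$.
\begin{enumerate}
\item If $x<a$ or $\nu(-\infty,a-b)>0$, then $\lim_{\delta\uparrow\infty}\delta D_\delta(x)\in(0,\infty]$.
\item Otherwise, $\sup_{\delta>0}\delta^2D_\delta(x)<\infty$.
\end{enumerate}
In particular, when $a=b$, the second case occurs exactly when $x\ge b$ and $Y$ has no negative jumps.
\end{theorem}

\begin{proof}
For every $\delta\in(0,\infty]$, we have $G_\delta(y)>0$ if and only if $y<a$. Hence $N_\delta(y)>0$ if and only if $\nu(-\infty,a-y)>0$.

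(1) It suffices to show that $C_\infty(x)>0$. This is clear for $x<a$. If $\nu(-\infty,a-b)>0$, then $N_\infty>0$ on $[b,b+\varepsilon]$ for some $\varepsilon>0$. Moreover, $I$ is unbounded because $Y$ has negative jumps. By \eqref{law_U},
\[
\p_x\{U^*_{\EQ}\le b+\varepsilon\}\ge\p\{S\le\varepsilon\}\,\p\{I\ge x-b\}>0,
\]
and so $C_\infty(x)>0$.

(2) Now $G_\delta(x)=0$, and $\Gamma G_\delta=B_\delta=0$ on $[b,\infty)$. For $y<b$, Lemma \ref{lem_modulus} with $y_2=b$ and \eqref{G_ode} give $\Gamma G_\delta(y)\le k(1+b-y)^p$. On $\{U^\delta<b\}$, we have $b-U^\delta\le L^*$ and $\diff t=\delta^{-1}\diff L^\delta_t$. Lemma \ref{lem_corrector} and $L^\delta\le L^*$ therefore give
\[
\delta^2D_\delta(x)\le k\,\E_x\Big[\int_0^\infty e^{-qt}(1+L^*_t)^p\diff L^\delta_t\Big]\le k\sum_{n\ge0}e^{-qn}\,\E_x\big[(1+L^*_{n+1})^{p+1}\big].
\]
The negative jumps of $Y$ are bounded in this case. Deleting the jumps larger than $1$ thus leaves a L\'evy process $\widetilde Y\le Y$ with bounded jumps, and $L^*_t\le|b|+\sup_{s\le t}|\widetilde Y_s|$. As $\widetilde Y$ satisfies \eqref{moments} with $p+1$ in place of $p$, the series converges.
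\end{proof}

In the second case, Theorem \ref{thm_gap} gives only an upper bound. The exact order is found in Theorem \ref{thm_SP} under additional hypotheses.

\section{Spectrally One-Sided Processes}\label{sec_onesided}

In this section we assume, in addition to Assumption \ref{ass}, that $\int_{\{|z|\ge1\}}e^{\theta|z|}\nu(\diff z)<\infty$ for some $\theta>0$, and that one of the following holds.
\begin{itemize}
\item[(SN)] $Y$ has no positive jumps, and $-Y$ is not a subordinator.
\item[(SP)] $Y$ has no negative jumps and has paths of unbounded variation.
\end{itemize}
Case (SN) is the setting of \cite[Section 5]{HPY}. Processes of bounded variation without negative jumps need no analysis when $x\ge b$. For them $L^*$ is Lipschitz with a deterministic constant, so $D_\delta(x)=0$ for large $\delta$.

\subsection{Optimal refraction levels}
Let $I_\delta$ be independent of $S$, with the $\p$-law of $-\inf_{t\le\EQ}(Y_t+\delta t)$. In both cases $S$ has a density that is continuous and strictly positive on $(0,\infty)$; see \cite[Section 3.1]{HPY}. In particular, $H\in C^1(\R)$. We use the following known result.

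\begin{known}[{\cite[Theorems 1 and 6(iv)]{KL}, \cite[Section 3.4 and Theorem 4.1]{HPY}}]
Let $\delta>0$.
\begin{enumerate}
\item For $c\in\R$, the equation $\diff U_t=\diff Y_t+\delta\one_{\{U_t<c\}}\diff t$ has a unique strong solution, which is a strong Markov process. If $U_0=c$, then $U_{\EQ}$ has the law of $c+S-I_\delta$.
\item The equation $\E[H'(c-I_\delta)]=0$ has a unique root $c=b_\delta$. Refraction at $b_\delta$ is optimal in $\Pi_\delta$ for every initial state.
\end{enumerate}
\end{known}

In the cited papers, a spectrally negative process $X$ is pushed downward. One takes $X_t=Y_t+\delta t$ in case (SN), as in \cite[Remark 2.1]{HPY}, and $X=-Y$ in case (SP). The resolvent is written there in terms of scale functions. For a start at the refraction level, $q$ times their density is, up to translation, the convolution of the law of $\inf_{t\le\EQ}X_t$ with the exponential law of $\sup_{t\le\EQ}(X_t-\delta t)$. This is the form given in (1). The equation for the optimal level reads $\E_c[f'(U_{\EQ})]=0$ by the proof of \cite[Proposition 4.1]{HPY}, which is the form given in (2).

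\begin{lemma}\label{lem_levels}
We have $a=b$ and $f'(b)<0$. There are $c_0,\varepsilon>0$ such that $H'(y_2)-H'(y_1)\ge c_0(y_2-y_1)$ whenever $b-\varepsilon\le y_1\le y_2\le b+\varepsilon$. Moreover, $b_\delta\downarrow b$ as $\delta\uparrow\infty$.
\end{lemma}

\begin{proof}
If $f'(b)\ge0$, then $H'(b)=\E[f'(b+S)]>0$, because $S$ is unbounded and $f'$ is eventually positive. This is impossible, so $f'(b)<0$. The measure $f''$ therefore charges a compact subset of $(b,\infty)$. We have
\[
H'(y_2)-H'(y_1)=\int\p\{c-y_2\le S<c-y_1\}f''(\diff c),
\]
and the density of $S$ is bounded away from $0$ on compact subsets of $(0,\infty)$. This gives the stated inequality, and hence $a=b$.

The variables $-\inf_{t\le\EQ}(Y_t+\delta t)$ decrease to $0$ $\p$-a.s. Thus $\E[H'(c-I_\delta)]$ increases to $H'(c)$ as $\delta\uparrow\infty$. It is also nondecreasing in $c$, and $H'(c)$ has the sign of $c-b$. The last assertion follows.
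\end{proof}

In case (SN), the convergence of $b_\delta$ is \cite[Proposition 5.1]{HPY}, and its monotonicity was observed numerically in \cite[Section 6]{HPY}.

\subsection{The spectrally negative case}
In case (SN), let $\psi(\theta):=\log\E[e^{\theta Y_1}]$, and let $\varphi$ be the positive root of $\psi=q$. Then $S$ is exponential with parameter $\varphi$, so that $H'=\varphi(H-f)$ and $H''=\varphi(H'-f')$.

\begin{theorem}\label{thm_SN}
Under the assumptions of this section, suppose that \textup{(SN)} holds.
\begin{enumerate}
\item We have $g=(f-f(b))\one_{(-\infty,b)}$. If $\nu\ne0$, then $\delta D_\delta(x)\to C_\infty(x)\in(0,\infty)$ for every $x\in\R$.
\item If $h$ is differentiable at $b$, then
\[
\lim_{\delta\uparrow\infty}\delta(b_\delta-b)=\frac{\sigma^2}2+\frac1{\varphi|f'(b)|}\int_{(-\infty,0)}\big(H(b+z)-H(b)\big)\nu(\diff z).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
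(1) Here $d=1/\varphi$ and $\Lambda=0$, and $H'(b)=0$ gives $H(b)=f(b)$. So $g=H-H(b)-H'/\varphi=f-f(b)$ on $(-\infty,b)$. The rest follows from Theorems \ref{thm_main} and \ref{thm_gap}.

(2) Choose $\theta_0>0$ with $\psi(-\theta_0)<q$. Then $\E[e^{-\theta_0S}]\,\E[e^{\theta_0I}]=\E[e^{-\theta_0Y_{\EQ}}]<\infty$, and hence $\E[e^{\theta_0I_\delta}]<\infty$. Let $\Phi_\delta$ be the positive root of $\psi(\theta)+\delta\theta=q$, so that $\Phi_\delta\to0$. Write $\psi[s,t]$ for the divided difference of $\psi$. By \cite[Section 8.1]{K},
\[
\E[e^{-\theta I_\delta}]=\frac q{\Phi_\delta}\,\frac{\theta-\Phi_\delta}{\psi(\theta)+\delta\theta-q}=\frac{\delta+\psi[0,\Phi_\delta]}{\delta+\psi[\theta,\Phi_\delta]},\qquad\theta\ge0.
\]
By analyticity, this extends to $\theta>-\theta_0$.

Define the measures $M_\delta(\diff u):=\delta\,\p\{I_\delta>u\}\diff u$ on $[0,\infty)$. Let $M$ be the measure with an atom $\sigma^2/2$ at $0$ and density $u\mapsto\int(|z|-u)^+\nu(\diff z)$ on $(0,\infty)$. For $\theta>-\theta_0$ with $\theta\ne0$,
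\[
\int e^{-\theta u}M_\delta(\diff u)=\frac\delta\theta\big(1-\E[e^{-\theta I_\delta}]\big)\longrightarrow\frac{\psi(\theta)-\theta\psi'(0)}{\theta^2}=\int e^{-\theta u}M(\diff u).
\]
Hence the finite measures $e^{\theta_0u/2}M_\delta(\diff u)$ converge weakly to $e^{\theta_0u/2}M(\diff u)$.

The equation for $b_\delta$ can be written as
\[
\delta H'(b_\delta)=\int H''(b_\delta-u)M_\delta(\diff u).
\]
The function $H''$ has polynomial growth. It is continuous outside a countable set, which does not contain $b$. So the functions $u\mapsto e^{-\theta_0u/2}H''(b_\delta-u)$ are uniformly bounded for large $\delta$, and for $M$-almost every $u$ we have $H''(b_\delta-u_\delta)\to H''(b-u)$ whenever $u_\delta\to u$. The extended continuous mapping theorem and Taylor's formula give
\[
\delta H'(b_\delta)\longrightarrow\int H''(b-u)M(\diff u)=\frac{\sigma^2}2H''(b)+\int_{(-\infty,0)}\big(H(b+z)-H(b)\big)\nu(\diff z).
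\]
Finally, $H'(b_\delta)=(H''(b)+o(1))(b_\delta-b)$ and $H''(b)=\varphi|f'(b)|>0$.
\end{proof}

For $h(y)=y^2$, part (2) reads $\delta(b_\delta-b)\to\operatorname{Var}(Y_1)/2$.

\subsection{The spectrally positive case}
In case (SP), let $\widehat\psi(\theta):=\log\E[e^{-\theta Y_1}]$. For $\delta\ge0$, let $\lambda_\delta$ be the positive root of $\widehat\psi(\theta)-\delta\theta=q$. Then $I_\delta$ and $I$ are exponential with parameters $\lambda_\delta$ and $\lambda_0$, and $\lambda_\delta\to\infty$. If $\sigma>0$, then $\lambda_\delta\sim2\delta/\sigma^2$.

\begin{theorem}\label{thm_SP}
Under the assumptions of this section, suppose that \textup{(SP)} holds. Then
\begin{equation}\label{exact}
D_\delta(x)=\frac1q\int_b^{b_\delta}e^{-\lambda_0(x-y)}H'(y)\diff y,\qquad x\ge b_\delta.
\end{equation}
Moreover, the following hold for each $x>b$.
\begin{enumerate}
\item We have $\liminf_{\delta\uparrow\infty}\lambda_\delta^2D_\delta(x)>0$. In particular, $D_\delta(x)\asymp\delta^{-2}$ if $\sigma>0$.
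\item If $H'$ is differentiable at $b$, then
\[
b_\delta-b\sim\frac1{\lambda_\delta}\quad\text{and}\quad D_\delta(x)\sim\frac{H''(b)\,e^{-\lambda_0(x-b)}}{2q\,\lambda_\delta^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Integration by parts gives $\E[H'(c-I_\delta)]=\lambda_\delta\big(H(c)-\E[H(c-I_\delta)]\big)$. By Theorem A,
\begin{equation}\label{fixed}
q\inf_{\Pi_\delta}J_L(b_\delta)=\E[H(b_\delta-I_\delta)]=H(b_\delta).
\end{equation}
Subtracting $qV(b_\delta)=\E[H((b_\delta-I)\vee b)]$ gives \eqref{exact} at $x=b_\delta$. From $x>b_\delta$, neither optimal strategy acts before $Y$ first reaches $(-\infty,b_\delta]$. It does so without a jump, at a time $\tau$ with $\E_x[e^{-q\tau}]=e^{-\lambda_0(x-b_\delta)}$. The strong Markov property gives \eqref{exact}. For fixed $x>b$, it follows that
\begin{equation}\label{equiv}
D_\delta(x)\sim q^{-1}e^{-\lambda_0(x-b)}\big(H(b_\delta)-H(b)\big).
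\end{equation}

(1) By Lemma \ref{lem_levels}, $H(y)-H(b)\ge\frac{c_0}2(|y-b|\wedge\varepsilon)^2$ for all $y$. The density of $I_\delta$ is at most $\lambda_\delta$, so $|b_\delta-I_\delta-b|\ge1/(4\lambda_\delta)$ with probability at least $1/2$. By \eqref{fixed}, $H(b_\delta)-H(b)\ge c_0/(64\lambda_\delta^2)$ for large $\delta$. Now use \eqref{equiv} and, for the upper bound when $\sigma>0$, Theorem \ref{thm_gap}.

(2) We have $H''(b)\ge c_0$ and $|H'(b+u)|\le k(|u|+|u|^p)$. Since $\lambda_\delta I_\delta$ is a standard exponential variable, dominated convergence gives
\[
\lambda_\delta\,\E\big[H'(b+s/\lambda_\delta-I_\delta)\big]\to H''(b)(s-1),\qquad s\in\R.
\]
The left side is nondecreasing in $s$ and vanishes at $s=\lambda_\delta(b_\delta-b)$. Hence $\lambda_\delta(b_\delta-b)\to1$, and \eqref{equiv} completes the proof.
\end{proof}

\section{Examples}\label{sec_examples}

\subsection{The quadratic cost}
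Let $h(y)=y^2$ and $\E[Y_1^2]<\infty$. Then $a=b$ and $H(y)=H(b)+(y-b)^2$. By \eqref{C_formula},
\[
C_\delta(b)=\frac1q\int_{(-\infty,0)}\int_0^{|z|}e^{-qu/\delta}(|z|-u)^2\diff u\,\nu(\diff z),\qquad C_\infty(b)=\frac1{3q}\int_{(-\infty,0)}|z|^3\nu(\diff z).
\]
The inner integral is comparable to $z^2(|z|\wedge\delta)$, with constants depending only on $q$. For $x\ge b$, \eqref{C_formula} also gives $\p\{I\ge x-b\}C_\delta(b)\le C_\delta(x)\le C_\delta(b)$. So if $Y$ has negative jumps, Theorem \ref{thm_main} yields
\begin{equation}\label{quadratic}
D_\delta(x)\asymp\int_{(-\infty,0)}z^2\Big(1\wedge\frac{|z|}\delta\Big)\nu(\diff z),\qquad x\ge b.
\end{equation}

\begin{theorem}\label{thm_spectrum}
\begin{enumerate}
\item Let $r>0$. There are a model satisfying Assumption \ref{ass} and a state $x$ with $D_\delta(x)\asymp\delta^{-r}$ if and only if $r\in(0,1]\cup[2,\infty)$. Each such $r$ is attained with $h(y)=y^2$.
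\item For every positive function $\epsilon(\delta)$ tending to $0$, there is a compound Poisson process with finite variance such that $D_\delta(b)/\epsilon(\delta)\to\infty$ for $h(y)=y^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Theorem \ref{thm_gap} excludes $r\in(1,2)$. For the other values, take $h(y)=y^2$ and $x>b$. For $r\in(0,1)$, apply \eqref{quadratic} with $\nu(\diff z)=|z|^{-3-r}\one_{\{z<-1\}}\diff z$. For $r=1$, apply it with $\nu$ a point mass at $-1$.

For $r=2$, apply Theorem \ref{thm_SP} to a Brownian motion. For $r>2$, take $\sigma=0$ and $\nu(\diff z)=z^{-1-\alpha}\one_{\{0<z<1\}}\diff z$, with $\alpha=1+2/r\in(1,2)$. Then $\widehat\psi(\theta)\asymp\theta^\alpha$ as $\theta\to\infty$, so $\lambda_\delta\asymp\delta^{r/2}$. Theorem \ref{thm_SP}(2) gives $D_\delta(x)\asymp\delta^{-r}$.

(2) Choose a probability measure $\pi$ on $(-\infty,-1]$ with $\pi(-\infty,-\delta]\ge\sqrt{\epsilon(\delta)}$ for large $\delta$. Put $\nu(\diff z)=z^{-2}\pi(\diff z)$ and apply \eqref{quadratic}.
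\end{proof}

The loss can also be positive and exponentially small. If $\alpha=1$ in the last example of part (1), then $\widehat\psi(\theta)=\theta\log\theta+O(\theta)$. Hence $\lambda_\delta\asymp e^\delta$ and $D_\delta(x)\asymp e^{-2\delta}$ for $x>b$.

\subsection{Unimodal costs}\label{sec_unimodal}
The convexity of $h$ made $g$ locally Lipschitz, which was essential in \eqref{G_ode}. Without it, the dichotomy fails even for Brownian motion.

\begin{proposition}\label{prop_unimodal}
Let $Y$ be a driftless Brownian motion with $\sigma^2=2$, and let $q=1$ and $\beta=0$. For each $r\in(1,2)$, there is a continuous function $h$ of polynomial growth, first decreasing and then increasing, with $h(\pm\infty)=\infty$, such that $D_\delta(x)\asymp\delta^{-r}$ for every $x>0$.
\end{proposition}

\begin{proof}
In this proof, we set
\[
V(y):=(y^+)^{1+r},\qquad g(y):=(y^-)^{r-1}+y^-,\qquad h:=V-V''+g.
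\]
Then $h$ decreases up to $\sqrt{r(r-1)}$ and increases afterwards. Lemma \ref{lem_dynkin} and Theorem A(1) do not involve the cost, and so remain available. Applying the former to $V$ gives \eqref{excess}. The approximation in the proof of Proposition \ref{prop_excess} needs only that $h$ be continuous, unimodal and bounded below. Hence $\inf_{\Pi_\infty}J_L\ge V$.

Let $L$ be refraction at $0$. The variables $S$ and $I_\delta$ are exponential with parameters $1$ and $\lambda_\delta\sim\delta$. By Theorem A(1) and the lack of memory of $I_\delta$, for $x>0$,
\[
J_L(x)-V(x)=e^{-x}\,\E[g(S-I_\delta)]=\frac{e^{-x}}{1+\lambda_\delta}\,\E\big[I_\delta^{r-1}+I_\delta\big]=O(\delta^{-r}).
\]
Thus $\inf_{\Pi_\infty}J_L(x)=V(x)$ and $D_\delta(x)=O(\delta^{-r})$.

For the lower bound, let $\delta\ge2$. Define $w\in\mathcal G$ by $w(y)=e^{-y}$ for $y\ge1/\delta$, and by
\[
w'(y)=-e^{-1/\delta}\exp\big(3\,((1-\delta y)\wedge2)\big),\qquad y<1/\delta.
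\]
We claim that, for all $y\in\R$ and $l\in[0,\delta]$,
\begin{equation}\label{subsolution}
w(y)-w''(y)+l\,|w'(y)|\le2e^6\delta^r\big(g(y)+l\,V'(y)\big).
\end{equation}
On $[1/\delta,\infty)$, we have $w=w''$ and $|w'|\le1\le\delta^rV'$. On $[-1/\delta,1/\delta)$, we have $w\le2|w'|$ and $w''=3\delta|w'|$, so the left side is negative. On $(-\infty,-1/\delta)$, the left side is at most $2e^6(\delta+|y|)$, while $g(y)\ge\delta^{1-r}+|y|$. This proves \eqref{subsolution}.

By Lemma \ref{lem_dynkin}, \eqref{subsolution} and \eqref{excess}, every $L\in\Pi_\delta$ satisfies $w(x)\le2e^6\delta^r(J_L(x)-V(x))$. Hence $D_\delta(x)\ge\frac12e^{-6-x}\delta^{-r}$ for $\delta\ge2\vee x^{-1}$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem_dynkin}}\label{app_dynkin}

Suppose first that $w\in\mathcal G\cap C^2(\R)$. By Taylor's formula and \eqref{moments}, $|\Gamma w(y)|/(1+|y|^p)$ is bounded. It\^o's formula shows that
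\[
e^{-qt}w(U^L_t)+\int_0^te^{-qs}\big[(q-\Gamma)w(U^L_s)-\ell_sw'(U^L_s)\big]\diff s,\qquad t\ge0,
\]
is a local martingale. Since $|U^L_s|\le|Y_s|+\delta s$, its supremum over a bounded interval is integrable by \eqref{moments}. It is therefore a martingale. The same bounds allow us to take expectations and let $t\uparrow\infty$, which gives the claim.

For general $w\in\mathcal G$, apply this to $w^\varepsilon(y):=\int w(y+\varepsilon r)\chi(r)\diff r$, where $\chi$ is a smooth probability density supported in $(0,1)$. As $\varepsilon\downarrow0$, the function $w^\varepsilon$ and its first two derivatives converge pointwise to $w$, $w'$ and $w''$, because $w''$ is right-continuous. For $\varepsilon\le1$ they are bounded by a fixed multiple of $1+|y|^p$. Hence $\Gamma w^\varepsilon\to\Gamma w$ pointwise with a bound of the same form, and dominated convergence completes the proof. \qed

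\section{Proof of Lemma \ref{lem_refraction}}\label{app_refraction}

We argue path by path. Let $\xi_n(y):=1\wedge n(b-y)^+$. Since $\xi_n$ is Lipschitz, the equation
\[
A^n_t=\delta\int_0^t\xi_n(Y_s+A^n_s)\diff s
\]
has a unique solution, and this solution is adapted. As $\xi_n$ increases in $n$, so does $A^n$, by comparison. The limit $L^\delta$ is adapted, nondecreasing and $\delta$-Lipschitz, so $L^\delta\in\Pi_\delta$.

The rates $\delta\xi_n(Y+A^n)$ are bounded and their integrals converge. They therefore converge weakly in $L^2(0,T)$ to the rate of $L^\delta$, for every $T>0$. They also converge pointwise to $\delta$ on $\{t:U^\delta_t<b\}$ and to $0$ on $\{t:U^\delta_t>b\}$. This identifies the rate of $L^\delta$ on these two sets. The bound $L^\delta\le L^*$ now follows from \eqref{overshoot} with $\varepsilon=0$.

Finally, fix $0\le s<t$ and $\varepsilon>0$. Choose $\eta\in(0,t-s)$ such that $Y\le Y_s+\varepsilon$ on $[s,s+\eta]$. If $L^\delta_t<b-Y_s-\varepsilon$, then $U^\delta<b$ on this interval, which forces $L^\delta_t\ge\delta\eta$. Thus
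\[
L^\delta_t\ge(\delta\eta)\wedge(b-Y_s-\varepsilon).
\]
Letting $\delta\uparrow\infty$ and then varying $s$ and $\varepsilon$, we get $\liminf_{\delta\uparrow\infty}L^\delta_t\ge L^*_{t-}$. Since $L^*$ has at most countably many jumps, $L^\delta\to L^*$ a.e. \qed

\end{document}
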